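# Exact Replay of Contextual Bandits under Intent Shift at the Asymptotically Optimal Data Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation is meant to stand in for an online experiment. We show that, even when the distribution of a hidden user intent has shifted, the experiment itself can be reproduced exactly, and we determine how much data this takes.

Our setting has finitely many actions, binary rewards, and contexts made of three finite, conditionally independent views. The intent model lies in a known compact class of nondegenerate models with positive observation probabilities. We read a random number of source records and unlabeled target contexts. For any adaptive bandit algorithm, we then produce a transcript with exactly the distribution it would have online in the target domain. No intent labels, intent classifiers or target rewards are needed.

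At every interior model, and for every algorithm whose action frequencies converge to those of a fixed policy, the expected data cost per round converges to the value of an explicit linear program. No exact procedure does better. The proof rests on a general theorem about exact simulation. That theorem also gives the optimal amortized cost of a Bernoulli factory for every smooth function from a closed subinterval of $(0,1)$ into $(0,1)$, which settles a question of Nacu and Peres for such functions. Our bounds concern data, not running time.

## 1. Introduction

Recommender systems, search engines and other automated decision makers are commonly modeled as contextual bandits. The most trusted way to assess a new policy is to run it online, and off-policy evaluation tries to obtain the same information from logs. In a stationary environment this can be done perfectly. The *replay* method (Li et al., 2011) filters a randomized log so that any policy, even one that learns as it goes, sees a history with exactly its online distribution.

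Populations drift, however. The paper *A Spectral Method for Off-Policy Evaluation in Contextual Bandits under Distribution Shift* (Anonymous) attributes the drift to a hidden intent. It estimates the intents' reweighting factors spectrally and inserts them into an inverse propensity score estimator. Its guarantee covers fixed policies, contains a bias term that does not shrink with more data, and requires three ready-made intent classifiers, called mappers. It leaves truly latent intents as an open direction.

Replay looks impossible in this model, because the reweighting factor is an unknown function of a variable that is never observed. Simulating from a fitted model is only approximate. We therefore ask two questions. Can the online experiment still be reproduced exactly? How many offline records is one online round worth?

We answer both for finite three-view contexts, binary rewards and a known compact nondegenerate class $\Theta$. For a model $\theta$, let $\theta^{\mathcal S}$, $\theta^{\mathcal T}$ and $\theta^\pi$ be the laws of a source record, a target context and a target round under policy $\pi$. Suppose source records cost $w_{\mathcal S}>0$ and target contexts cost $w_{\mathcal T}>0$. Define

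$$
\begin{aligned}
c^*(\theta,\pi)=\min_{c\ge0}\;&w_{\mathcal S}c_{\mathcal S}+w_{\mathcal T}c_{\mathcal T}\\
\text{subject to }\;&c_{\mathcal S}\,\mathrm{KL}(\theta^{\mathcal S}\|\lambda^{\mathcal S})+c_{\mathcal T}\,\mathrm{KL}(\theta^{\mathcal T}\|\lambda^{\mathcal T})\ge \mathrm{KL}(\theta^\pi\|\lambda^\pi)\quad\forall\lambda\in\Theta .
\end{aligned}\tag{1}
$$

Our main result, Theorem 4.1, gives one procedure that replays every bandit algorithm exactly under every model in $\Theta$. If $\theta$ is interior and the algorithm's action frequencies converge to those of $\pi$, the expected cost per round converges to $c^*(\theta,\pi)$, and this is optimal. The procedure knows neither $\theta$ nor $\pi$.

Under quantitative nondegeneracy and overlap, $c^*$ is bounded independently of the number of contexts (Theorem 4.2). For views in arbitrary spaces, two well-conditioned mappers and overlap suffice to simulate exactly the rewards of a fixed policy whose value is bounded away from 0 and 1 (Theorem 4.3).

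### 1.1. Related Work

**Off-policy evaluation and replay** Li et al. (2011) and Dudík et al. (2012) evaluate learning algorithms by rejection sampling. Mandel et al. (2016) store logged outcomes in queues, a device we borrow. These methods assume that the environment is unchanged.

**Latent shift and spectral methods** Alabdulmohsin et al. (2023), Tsai et al. (2024) and Rahiminasab et al. (2026) identify and estimate target predictors under latent shift. They do not give exact simulation. Our identification step is standard (Kruskal, 1977), and the matrix identities in Appendix C are versions of the proxy formula of Miao et al. (2018).

**Bernoulli factories** A Bernoulli factory turns coins of unknown bias $p$ into a coin of bias $f(p)$ (Keane & O'Brien, 1994). Fast constructions are known (Nacu & Peres, 2005; Holtz et al., 2011; Łatuszyński et al., 2011), as are multivariate ones (Morina et al., 2022; Paes Leme & Schneider, 2023). Lemma 3.2 is a variant of these that uses the randomized telescoping of Rhee & Glynn (2015). Huber (2016) and Mendo (2019) obtain the optimal order of cost for special families. Nacu and Peres asked whether long runs of outputs can approach the entropy bound, as they can for fair coins (Elias, 1972). Standard information inequalities show that this can fail. To our knowledge, the optimal rate for general smooth $f$ was unknown.

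**Sequential design and comparison of experiments** Our lower bound is the usual change of measure (Chernoff, 1959; Kaufmann et al., 2016). Approximate local simulation is governed by Fisher information (Hansen & Torgersen, 1974; Le Cam, 1986), and we start from that Gaussian construction. For two hypotheses, exact comparisons were studied by Morris & Strack (2019) and Mu et al. (2021). Our contribution is a construction that is exact on a continuum of models and attains the lower bound.

## 2. Setting and notation

The context and action sets are finite, and rewards lie in $\{0,1\}$. In each round:

1. A context $x$ is drawn and shown to the algorithm.
2. The algorithm chooses an action $a$, possibly at random and depending on its history.
3. It receives a reward $r$.

Algorithms are not told the horizon $T$. A *policy* is a stationary rule $\pi(a|x)$. We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws and $H$ for binary entropy in bits. "Smooth" means $C^\infty$.

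### 2.1. Replay under distribution shift

There are two independent i.i.d. streams. One contains source records $(x,a,r)$ collected by a known policy $\mu$. The other contains target contexts. A procedure reads these streams adaptively, may use independent randomness and exact real arithmetic, and must halt almost surely. If it reads $N_{\mathcal S}$ records and $N_{\mathcal T}$ contexts, its cost is $w_{\mathcal S}N_{\mathcal S}+w_{\mathcal T}N_{\mathcal T}$.

**Problem** [*Exact replay*] Interact with a given algorithm for $T$ rounds so that, under every $\theta\in\Theta$, the transcript $(x_t,a_t,r_t)_{t\le T}$ has the law of $T$ online rounds in the target domain. Minimize the expected cost.

### 2.2. Intent-shift Model

**Assumption 2.1** (Intent shift with three views). *The intent $h\in[K]$ has law $p$ in the source and $q$ in the target. In both domains the context $x=(x_1,x_2,x_3)\in[d_1]\times[d_2]\times[d_3]$ and the reward satisfy*

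$$\Pr[x|h]=\prod_{v=1}^3C_v(x_v,h),\qquad \Pr[r=1|x,h,a]=\rho(h,a).$$

*Actions depend on the intent only through the context.*

The views can be the outputs of three mappers, with confusion matrices $C_v$. They can also be raw categorical features with no known relation to the intents.

**Assumption 2.2** (Nondegeneracy). *The model $(K,p,q,C_1,C_2,C_3,\rho)$ lies in a known class $\Theta$. This class is a finite union of compact parameter sets, one for each allowed $K$, and is closed under relabeling the intents. In every member:*

- *the entries of $p$, $C_v$, $\rho$ and $1-\rho$ are positive;*
- *each $C_v$ has rank $K$;*
- *for each action $a$, the matrix $(\mu(a|x)\Pr[x|h])_{x,h}$ has rank $K$.*

The last condition holds whenever $\mu>0$, but it also permits deterministic logging. A model is *interior* if $q>0$ and $\Theta$ contains all sufficiently close models with the same $K$.

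Let $\bar r_\theta(x,a)$ be the mean target reward given $x$ and $a$. Under $\theta^\pi$, the pair $(x,a)$ has law $(\theta^{\mathcal T}\otimes\pi)(x,a)=\theta^{\mathcal T}(x)\pi(a|x)$, and $r$ is Bernoulli with mean $\bar r_\theta(x,a)$.

## 3. Our Approach

We first simulate single rounds at bounded cost. We then simulate long blocks of rounds at nearly optimal cost. Finally we feed those blocks to an adaptive algorithm.

The first two steps work in a general setting. There are finitely many streams $s$ over finite alphabets. Their laws $\lambda=(\lambda^s)$ range over a product of simplices $\Delta$. Let $\Delta^\circ$ be the points with all coordinates positive, and let $\mathcal M\subset\Delta^\circ$ be compact.

A map on $\mathcal M$ is *smooth* if it has a smooth extension near each point. A point $\theta\in\mathcal M$ is *regular* if two conditions hold:

- near $\theta$, the set $\mathcal M$ lies in a smooth submanifold $\mathcal N$;
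- every unit tangent vector of $\mathcal N$ at $\theta$ is, up to sign, a limit of $(\lambda-\theta)/|\lambda-\theta|$ along a sequence $\lambda\to\theta$ in $\mathcal M$.

### 3.1. Exact Coins for the Intent-shift Model

We delete from the alphabets all records to which $\mu$ or $\pi$ assigns probability zero.

**Lemma 3.1** (Smooth identification). *Under Assumptions 2.1 and 2.2, the pair $(\theta^{\mathcal S},\theta^{\mathcal T})$ determines the model up to relabeling. On the set $\mathcal M$ of these pairs, $\theta^\pi$ and $\bar r_\theta$ are smooth. Interior models give regular points.*

From now on we identify a model with this pair.

**Lemma 3.2** (One exact coin). *Let $Z_1,Z_2,\dots$ be i.i.d. with mean $\lambda$ in a compact convex subset of a Euclidean unit ball. On this set let $g$ be smooth, with $0<\beta\le g\le1-\beta$, $\|D^2g\|\le M_2$ and $\|D^3g\|\le M_3$. A coin of bias exactly $g(\lambda)$ can be produced from $N$ draws, where the law of $N$ does not depend on that of $Z_1$, $\mathbb EN^{5/4}<\infty$, and*

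$$\mathbb EN=O\big(1+M_2/\beta+(M_3/\beta)^{2/3}\big).$$

*The implied constant is absolute.*

The proofs are in Appendix A.

To apply Lemma 3.2, we concatenate and rescale the one-hot encodings of one draw from each stream. A partition of unity extends $\bar r_\lambda(x,a)$ to a smooth map $\Delta\to(0,1)$. We thus obtain exact *reward coins* whose expected cost is at most a constant $B$. Together with fresh target contexts, they already give exact replay, though at an unspecified constant cost per round.

### 3.2. Block Factories

Let $F$ be a smooth map from $\mathcal M$ to the strictly positive distributions on a finite set $\mathcal Y$. An *$n$-factory* is a procedure whose output has law $F(\lambda)^{\otimes n}$ for every $\lambda\in\mathcal M$. Put

$$I_c(\theta,\lambda)=\sum_sc_s\,\mathrm{KL}(\theta^s\|\lambda^s).$$

We call $c\ge0$ *admissible at $\theta$* if $I_c(\theta,\lambda)\ge\mathrm{KL}(F(\theta)\|F(\lambda))$ for all $\lambda\in\mathcal M$.

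**Theorem 3.3** (Optimal exact simulation).

*(a) If an $n$-factory has finite expected cost at $\theta\in\mathcal M$, then $(\mathbb E_\theta N_s/n)_s$ is admissible at $\theta$.*

*(b) Let $\theta$ be regular, $c$ admissible at $\theta$, and $\eta>0$. For some $n$ there is an $n$-factory with $\mathbb E_\theta N_s\le(c_s+\eta)n$ for all $s$. Each $\mathbb E_\lambda N_s$ is finite and continuous on $\Delta$.*

The proof is in Appendix B. It writes $F(\lambda)^{\otimes n}$ exactly as a sum of three nonnegative measures, each of which can be simulated:

- The first comes from a Gaussian kernel applied to $c_sn$ draws of each stream. Admissibility controls its ratio to the desired law, even for $\lambda$ far from $\theta$.
- The second covers atypical outputs and distant parameters. A small subsample detects these cases cheaply.
- The third removes the remaining approximation error with Lemma 3.2. It is expensive, but is used only with small probability.

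### 3.3. The Replay Procedure

Consider a policy $\pi$ together with an $n$-factory for $F(\lambda)=\lambda^\pi$ whose expected cost per output, $\phi(\lambda)$, is continuous on $\Delta$. For a law $\nu$ on context-action pairs, define the score

$$\Psi(\lambda,\nu)=\phi(\lambda)+B\,\|\nu-\lambda^{\mathcal T}\otimes\pi\|_1 .$$

For each rational $t$, countably many of the open sets $\{\Psi<t\}$ cover their union, by the Lindelöf property. Hence some countable catalog $(\pi_j,n_j,\phi_j,\Psi_j)_{j\ge1}$ has the same pointwise infimum of scores as the family of all such pairs.

Let $\hat\lambda$ be the empirical laws of $\lceil\sqrt T\rceil$ draws from each stream. By uniform continuity, we can let $J_T\to\infty$ so slowly that

$$\sup_\lambda\mathbb E_\lambda\max_{j\le J_T}|\phi_j(\hat\lambda)-\phi_j(\lambda)|\to0,\qquad\max_{j\le J_T}n_j\|\phi_j\|_\infty=o(T).\tag{2}$$

---

**Procedure 1** Exact Replay

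**Input:** a bandit algorithm, a horizon $T$ and the two streams

**Output:** a transcript of $T$ rounds

1. Compute $\hat\lambda$.
2. Run the first $\lceil\sqrt T\rceil$ rounds with fresh target contexts and reward coins. Let $\hat\nu$ be their empirical context-action law.
3. Choose $\hat\jmath\le J_T$ minimizing $\Psi_j(\hat\lambda,\hat\nu)$.
4. Run factory $\hat\jmath$ on fresh data $\lceil T/n_{\hat\jmath}\rceil$ times, and keep $T$ records $(x_i,a_i,r_i)$. Put each $r_i$ in a queue indexed by $(x_i,a_i)$.
5. In the remaining rounds, present $x_1,x_2,\dots$ in order. When the algorithm plays $a$ at $x$, remove and return the next reward in queue $(x,a)$. If that queue is empty, flip a reward coin.

---

## 4. Analyses and Guarantees

The proofs for this section are in Appendix C.

### 4.1. Exactness and Optimal Cost

**Theorem 4.1** (Main result). *Let Assumptions 2.1 and 2.2 hold.*

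*(a) Procedure 1 is exact for every algorithm, every $T$ and every $\theta\in\Theta$.*

*Suppose also that, online under $\theta$, the algorithm's empirical context-action law converges in probability to $\theta^{\mathcal T}\otimes\pi$ for a policy $\pi$.*

*(b) Every exact replay procedure, even one designed for this algorithm, satisfies $\liminf_T\mathbb E_\theta[\mathrm{cost}]/T\ge c^*(\theta,\pi)$.*

*(c) If $\theta$ is interior, Procedure 1 satisfies $\lim_T\mathbb E_\theta[\mathrm{cost}]/T=c^*(\theta,\pi)<\infty$.*

**Remark.** *By (a), any test or confidence interval that is valid for the online experiment keeps its finite-sample guarantee offline. This includes targets concentrated on one intent, the hardest case in the source paper's experiments. With logs of fixed length, the total variation error is at most the probability of exhausting them.*

### 4.2. Large Context Spaces

**Theorem 4.2** (Dimension-free rate). *In addition to Assumptions 2.1 and 2.2, suppose that $\mu\ge\gamma>0$ and that throughout $\Theta$*

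$$p_h\ge\gamma,\qquad\gamma\le\rho\le1-\gamma,\qquad\gamma\le d_vC_v(i,h)\le1/\gamma,\qquad\sigma_K(\sqrt{d_v}\,C_v)\ge\gamma .$$

*Then $c^*(\theta,\pi)\le(w_{\mathcal S}+w_{\mathcal T})\gamma^{-O(1)}$ for all $\theta$ and $\pi$, regardless of $d_1,d_2,d_3$.*

The horizon needed to approach this rate may depend on the alphabets. For the rewards of a fixed policy, we can remove that dependence too.

**Theorem 4.3** (Arbitrary views). *Let Assumption 2.1 hold with conditionally independent views in arbitrary measurable spaces, and let $\mu\ge\gamma>0$. Suppose two given mappers $f_1(x_1),f_2(x_2)\in[K]$ have a source co-occurrence matrix $M$ with $\sigma_{\min}(M)\ge\gamma$. For any policy with target value $V\in[\gamma,1-\gamma]$, an exact Bernoulli$(V)$ reward can be produced from $\gamma^{-O(1)}$ expected draws.*

### 4.3. Bernoulli Factories

**Theorem 4.4.** *Let $0<a<b<1$ and let $f:[a,b]\to(0,1)$ be smooth. Consider procedures that turn $p$-coins into $n$ independent $f(p)$-coins for every $p\in[a,b]$. With free auxiliary randomness, the optimal limit of $\mathbb E_pN/n$ is*

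$$\kappa_f(p)=\sup_{p'\in[a,b]\setminus\{p\}}\frac{\mathrm{kl}(f(p),f(p'))}{\mathrm{kl}(p,p')}.$$

*Without auxiliary randomness it is $\max\{\kappa_f(p),\,H(f(p))/H(p)\}$. In each case, one sequence of procedures attains the optimum at every $p$.*

## 5. Examples

### 5.1. Observed Intents

Suppose instead that $x=h$, with $K\ge2$, $\mu>0$ and all probabilities positive. The conclusions of Lemma 3.1 are then immediate, so the proof of Theorem 4.1 applies. Mark the alternative model with primes and write $k_{h,a}=\mathrm{kl}(\rho(h,a),\rho'(h,a))$. The three divergences in (1) are

$$\mathrm{KL}(p\|p')+\sum_{h,a}p_h\mu(a|h)k_{h,a},\qquad\mathrm{KL}(q\|q'),\qquad\mathrm{KL}(q\|q')+\sum_{h,a}q_h\pi(a|h)k_{h,a}.$$

At an interior model, the constraints therefore reduce to

$$c_{\mathcal T}\ge1,\qquad c_{\mathcal S}\ge\max_{h,a}\frac{q_h\,\pi(a|h)}{p_h\,\mu(a|h)}.$$

The optimal source rate is the largest importance weight of the source paper. Program (1) extends this quantity to hidden intents.

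### 5.2. A Case Where Fisher Information Is Not Enough

Take $f(p)=p^2$ on $[0.1,0.9]$, at $p=1/2$. The entropy bound is about $0.81$ flips per output. The Fisher information bound, obtained as $p'\to p$, is $4/3$. The alternative $p'=0.9$ gives $\kappa_f>1.44$. Thus the entropy bound cannot be approached, and distant alternatives cannot be dropped.

As the right endpoint tends to 1, the ratio at that endpoint tends to $1+p$. This is the cost of the obvious procedure, which flips a second coin only after a head.

## 6. Conclusion

In a finite nondegenerate intent model, source logs and target contexts can replace an online experiment exactly. At interior models, and for algorithms with convergent action frequencies, program (1) gives the asymptotic price.

Exactness relies on the model being correct. We give no bound on running time or on the horizon needed to approach $c^*$. An efficient implementation, and the optimal rate for infinite context spaces, remain open.

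## References

- Alabdulmohsin, I., et al. Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*, 2023.
- Anonymous. A spectral method for off-policy evaluation in contextual bandits under distribution shift. ICML submission.
- Chernoff, H. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- Dudík, M., Erhan, D., Langford, J., Li, L. Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*, 2012.
- Elias, P. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.*, 1972.
- Hansen, O., Torgersen, E. Comparison of linear normal experiments. *Ann. Statist.*, 1974.
- Holtz, O., Nazarov, F., Peres, Y. New coins from old, smoothly. *Constr. Approx.*, 2011.
- Huber, M. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- Kaufmann, E., Cappé, O., Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
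- Keane, M., O'Brien, G. A Bernoulli factory. *ACM TOMACS*, 1994.
- Knuth, D., Yao, A. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.
- Kruskal, J. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., Roberts, G. Simulating events of unknown probabilities via reverse time martingales. *Random Struct. Algorithms*, 2011.
- Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- Li, L., Chu, W., Langford, J., Wang, X. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.
- Mandel, T., Liu, Y.-E., Brunskill, E., Popović, Z. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
- Mendo, L. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.*, 2019.
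- Miao, W., Geng, Z., Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
- Morina, G., Łatuszyński, K., Nayar, P., Wendland, A. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Ann. Appl. Probab.*, 2022.
- Morris, S., Strack, P. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.
- Mu, X., Pomatto, L., Strack, P., Tamuz, O. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.
- Nacu, Ş., Peres, Y. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
- Paes Leme, R., Schneider, J. Multiparameter Bernoulli factories. *Ann. Appl. Probab.*, 2023.
- Rahiminasab, Z., Soumi, R., Klami, A., Kaski, S. Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158, 2026.
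- Rhee, C.-H., Glynn, P. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Tsai, K., et al. Proxy methods for domain adaptation. arXiv:2403.07442, 2024.
- Wedin, P.-Å. Perturbation theory for pseudo-inverses. *BIT*, 1973.

# Appendix

## A. Exact Coins for the Intent-shift Model

### A.1. Proof for Lemma 3.1

The co-occurrence matrix $C_1\operatorname{diag}(p)C_2^\top$ has rank $K$, so it determines $K$. Write $c^v_h$ for column $h$ of $C_v$. The source context law is $\sum_hp_h\,c_h^1\otimes c_h^2\otimes c_h^3$.

By Kruskal's theorem, a $K$-term decomposition whose three factor matrices have rank $K$ is unique up to order and scaling. The columns sum to one, which fixes the scaling. Linear independence then determines $q$, and the last condition of Assumption 2.2 determines $\rho$.

The map from parameters to stream laws is polynomial. To see that its derivative is injective, suppose that it vanishes in some direction, denoted by dots. Contract modes 2 and 3 of the differentiated tensor with row $h$ of $C_2^+$ and of $C_3^+$. This gives $p_h\dot c_h^1+t\,c_h^1=0$ for a scalar $t$. Summing coordinates gives $t=0$, so $\dot C_1=0$. In the same way $\dot C_2=\dot C_3=0$. The rank conditions then give $\dot p=\dot q=0$ and $\dot\rho=0$.

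A small neighborhood $U$ of any model, in the affine space of parameters, therefore maps diffeomorphically onto a submanifold $\mathcal N$. The inverse extends smoothly to an ambient neighborhood. By compactness and uniqueness, every member of $\Theta$ with sufficiently close stream laws has a relabeling in $U$.

Composing the inverse with the formulas for $\theta^\pi$ and $\bar r_\theta$ proves smoothness. At an interior model, $\mathcal M$ and $\mathcal N$ coincide locally, which proves regularity. $\square$

### A.2. Proof for Lemma 3.2

For $m\ge2$ points with mean $\bar Z$, let $S=m^{-1}\sum_i(Z_i-\bar Z)(Z_i-\bar Z)^\top$, so that $\operatorname{tr}S\le1$. Define

$$\hat g_m=g(\bar Z)-\frac{\langle D^2g(\bar Z),S\rangle}{2(m-1)}.$$

Given $2m$ points, let $E_m$ be $\hat g_{2m}$ minus the average of $\hat g_m$ over all $m$-subsets. We claim that, for every sample,

$$|E_m|\le2M_3m^{-3/2}.\tag{3}$$

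Let $\bar Z$ and $S$ refer to all $2m$ points. Let a uniformly random half have mean $\bar Z+\xi$ and covariance $S'$. Then

$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top=\frac S{2m-1},\qquad\mathbb ES'=\frac{2m-2}{2m-1}S.$$

A random half can be drawn by pairing the points at random and choosing one from each pair. Given the pairing, $m\xi$ is a Rademacher sum of $m$ vectors of norm at most one. Hence $\mathbb E|\xi|^2\le1/m$ and $\mathbb E|\xi|^4\le3/m^2$.

Now expand $\hat g_m$ about $\bar Z$ and average over halves. The coefficient of $\langle D^2g(\bar Z),S\rangle$ is

$$\frac1{2(2m-1)}-\frac1{2m-1}=-\frac1{2(2m-1)},$$

exactly as in $\hat g_{2m}$. The remainder is at most $M_3\mathbb E|\xi|^3/6+M_3\mathbb E|\xi|/(2(m-1))$, which proves (3).

Let $m_0\ge2$ be the least integer with $M_2/m_0\le\beta/2$ and $2M_3m_0^{-3/2}\le\beta/8$. For $k\ge0$ put $m_k=2^km_0$ and $\delta_k=2^{-3k/2}\beta/8$. Then $\delta=\sum_k\delta_k<\beta/4$. Choose one of the following branches, independently of the data:

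- With probability $1-2\delta$, draw $m_0$ points and return heads with probability $(\hat g_{m_0}-\delta)/(1-2\delta)$.
- With probability $2\delta_k$, draw $2m_k$ points and return heads with probability $\frac12+E_{m_k}/(2\delta_k)$.

Both expressions lie in $[0,1]$. The probability of heads is

$$\mathbb E\hat g_{m_0}+\sum_k\mathbb EE_{m_k}=\lim_k\mathbb E\hat g_{m_k}=g(\lambda).$$

The decay of $\delta_k$ gives $\mathbb EN=O(m_0)$ and $\mathbb EN^{5/4}<\infty$. $\square$

## B. Block Factories: Proof for Theorem 3.3

### B.1. The lower bound

**Lemma B.1.** *Let a procedure with finite-valued output $Y$ halt almost surely under $\theta,\lambda\in\Delta^\circ$, with finite expected cost at $\theta$. Then*

$$\sum_s\mathbb E_\theta[N_s]\,\mathrm{KL}(\theta^s\|\lambda^s)\ge\mathrm{KL}(\mathrm{law}_\theta Y\,\|\,\mathrm{law}_\lambda Y).$$

*Proof.* Let $\mathcal L$ be the log-likelihood ratio of $\theta$ to $\lambda$ on the data read. By Wald's identity, the left side is $\mathbb E_\theta\mathcal L$. We also have $\Pr_\lambda[Y=y]=\mathbb E_\theta[e^{-\mathcal L};Y=y]$. Jensen's inequality gives $\mathbb E_\theta[\mathcal L|Y=y]\ge\log(\Pr_\theta[Y=y]/\Pr_\lambda[Y=y])$. Average over $y$. $\square$

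Part (a) follows. For part (b), rename the given admissible vector $c^0$, and fix rational numbers $c_s\in(c_s^0,c_s^0+\eta)$.

### B.2. Extending the map

**Lemma B.2.** *$F$ extends to a smooth map from $\Delta$ to the strictly positive distributions on $\mathcal Y$ such that, for some $\alpha>0$,*

$$\Phi(\lambda):=I_c(\theta,\lambda)-\mathrm{KL}(F(\theta)\|F(\lambda))\ge\alpha|\lambda-\theta|^2\qquad\forall\lambda\in\Delta.\tag{4}$$

*Proof.* Let $c'=(c^0+c)/2$. By Pinsker's inequality, it suffices to arrange

$$\mathrm{KL}(F(\theta)\|F(\lambda))\le I_{c'}(\theta,\lambda).\tag{5}$$

KL is convex in its second argument. We can therefore glue local extensions satisfying (5) with a finite smooth partition of unity. There are three cases.

On $\Delta\setminus\mathcal M$, use the constant $F(\theta)$.

Near a point of $\mathcal M\setminus\{\theta\}$, any local extension works on a small neighborhood, because (5) is strict at that point.

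Near $\theta$, let $\|v\|^2$ be the Hessian form of $I_{c'}(\theta,\cdot)$ at $\theta$. Let $\Pi$ be the nearest-point projection onto $\mathcal N$ in this norm. It is smooth near $\theta$, and $D\Pi(\theta)$ is the orthogonal projection onto $T_\theta\mathcal N$. Use $F\circ\Pi$, where $F$ is any local extension.

Taking limits along secants in the admissibility of $c^0$ gives some $t<1$ with

$$\sum_{j\in\mathcal Y}\frac{(DF(\theta)v)_j^2}{F_j(\theta)}\le t\|v\|^2\qquad\forall v\in T_\theta\mathcal N.$$

Since $D\Pi(\theta)$ is a contraction, $F\circ\Pi$ satisfies this bound in every direction. Taylor's theorem gives (5) near $\theta$. $\square$

We use this extension from now on. Applying Lemma 3.2 to the successive conditional probabilities $F_j/\sum_{i\ge j}F_i$ gives a *basic sampler*. It produces one exact draw from $F(\lambda)$ at bounded expected cost.

### B.3. A Gaussian approximation

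Give the direction spaces of $\Delta$ and of the output simplex the norms

$$|u|^2=\sum_sc_s\sum_i\frac{(u^s_i)^2}{\theta^s_i},\qquad|z|^2=\sum_j\frac{z_j^2}{F_j(\theta)}.$$

Let $J=DF(\theta)$. The Hessian of $\Phi$ at $\theta$ is $\Gamma=I-J^\top J$. By (4) it is positive definite, so $\|J\|<1$.

Consider the Gaussian experiment

$$X\sim N(u,I),\qquad Z\,|\,X\sim N(JX,\,I-JJ^\top).$$

Then $Z\sim N(Ju,I)$, and $X-J^\top Z\sim N(\Gamma u,\Gamma)$ is independent of $Z$. Let $k(X,z)$ be the density of $Z$ given $X$ relative to the standard Gaussian. By Bayes' rule, the density of $X$ given $Z=z$ relative to the standard Gaussian is $k(X,z)\Lambda(u;X,z)$, where

$$\Lambda(u;X,z)=\exp\big(\langle u,X\rangle-\langle Ju,z\rangle-\tfrac12\langle u,\Gamma u\rangle\big).$$

Fix a smooth function $0\le\omega\le1$ supported in the unit ball, with $\omega(0)=1$. For $R\ge1$ and a standard Gaussian $\xi$, define

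$$\kappa(X,z)=k(X,z)\,\omega\Big(\frac{X-J^\top z}R\Big),\qquad\chi(u)=\mathbb E\,\omega\Big(\frac{\Gamma u+\Gamma^{1/2}\xi}R\Big).$$

The independence above gives, for every $z$,

$$\mathbb E_{X\sim N(0,I)}[\kappa(X,z)\Lambda(u;X,z)]=\chi(u).\tag{6}$$

We have $0\le\chi\le1$ and $\|D^j\chi\|=O(R^{-j})$ for $j\le3$. Also $\chi(0)\to1$ as $R\to\infty$. For fixed $R$, dominated convergence shows that $\chi$ and its derivatives vanish as $|u|\to\infty$.

We now pass to finite samples. Take $n$ so that every $c_sn$ is an integer. A *main batch* consists of $c_sn$ draws from each stream $s$. Let $X=\sqrt n(\hat\theta-\theta)$, where $\hat\theta$ is its vector of empirical laws. For $y\in\mathcal Y^n$ with empirical law $\hat y$, put

$$z=z(y)=\sqrt n\,(\hat y-F(\theta)),\qquad Q_\lambda(y)=F(\lambda)^{\otimes n}(y).$$

Under $\theta$ and $Q_\theta$ respectively, $X$ and $z$ converge in law to standard Gaussians.

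For $\lambda=\theta+u/\sqrt n\in\Delta$, define

$$\Lambda_n(u;X,z)=\frac{\Pr_\lambda[\text{batch}]}{\Pr_\theta[\text{batch}]}\cdot\frac{Q_\theta(y)}{Q_\lambda(y)},\qquad\chi_n(u,z)=\mathbb E_\theta[\kappa(X,z)\Lambda_n(u;X,z)].$$

**Lemma B.3.** *Fix $R$ and $L$. As $n\to\infty$:*

*(i) $\sup_X\sum_{y:|z(y)|\le L}Q_\theta(y)\kappa(X,z(y))\le1+o(1)$.*

*(ii) For $0\le j\le3$, $D_u^j(\chi_n-\chi)\to0$, uniformly over $|z(y)|\le L$ and over all $u\in\sqrt n(\Delta-\theta)$.*

*Proof.* Only $|X|\le R+L$ contributes. We use the fact that weak convergence is uniform over a bounded equicontinuous family of test functions.

For (i), bound $\kappa\,\mathbf 1\{|z|\le L\}$ by $k$ times a continuous, compactly supported cutoff with values in $[0,1]$. Its Gaussian integral in $z$ is at most one.

For (ii), direct substitution on $\Delta^\circ$ gives $\log\Lambda_n=-n\Phi(\lambda)+\sqrt n\,\ell(\lambda)$, where

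$$\ell(\lambda)=\sum_{s,i}c_sX^s_i\log\frac{\lambda^s_i}{\theta^s_i}-\sum_jz_j\log\frac{F_j(\lambda)}{F_j(\theta)}.$$

Here $\Phi$, $D\Phi$ and $\ell$ vanish at $\theta$, and $D\ell(\theta)u=\langle u,X\rangle-\langle Ju,z\rangle$. We treat three regions.

*Bounded $u$.* By Taylor's theorem, $\Lambda_n\to\Lambda$ together with three derivatives, uniformly for bounded $u$, $X$ and $z$. The central limit theorem and (6) give the claim on every bounded set of $u$.

*Near the boundary of $\Delta$.* For large $n$, each symbol occurs at least $an$ times in a contributing batch, for a constant $a>0$. The function $\Lambda_n$ is a product of powers of the $\lambda_i^s/\theta_i^s$ and of the smooth positive functions $F_j(\theta)/F_j(\lambda)$, with total exponent $O(n)$. If some coordinate of $\lambda$ is below $b$, its derivatives of order at most three are therefore bounded by $A^nb^{an-3}$, with $A$ independent of $b$. Fix $0<b<\min_{s,i}\theta_i^s$ with $Ab^a<1$. Then this bound tends to zero.

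*All coordinates at least $b$.* On this compact convex set, $\Phi$ and $\ell$ have bounded derivatives. By (4), $\log\Lambda_n\le-\alpha'|u|^2+O(|u|)$ for some $\alpha'>0$. The first three $u$-derivatives of $\log\Lambda_n$ are $O(1+|u|)$. Hence, uniformly in $n$,

$$\|D_u^j\Lambda_n\|=O\big((1+|u|)^3\big)\,e^{-\alpha'|u|^2+O(|u|)}.$$

The last two bounds show that, for large $n$, $\chi_n$ and its first three derivatives are uniformly small outside a large ball in $u$. The same holds for $\chi$. This proves (ii). $\square$

### B.4. The factory

Fix $0<\epsilon<1/4$. In this subsection, implied constants do not depend on $\epsilon$, $R$, $L$ or $n$. Choose $R\ge1/\epsilon$ with $\chi(0)\ge1-\epsilon$.

Let $m=\lceil\epsilon n\rceil$. Call $m$ output symbols *typical* if their empirical law is within $\sqrt{|\mathcal Y|/(\epsilon m)}$ of $F(\theta)$. Let $G(y)$ be the probability that a uniformly random set of $m$ positions of $y$ is typical. Chebyshev's inequality gives

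$$\mathbb E_{y\sim Q_\theta}[1-G(y)]\le\epsilon.\tag{7}$$

Given $y$, the subset's empirical law has mean $\hat y$ and mean squared deviation $O(1/m)$. Another use of Chebyshev's inequality lets us choose $L$, independently of $n$, so that

$$G(y)\le\epsilon\qquad\text{whenever }|z(y)|>L.\tag{8}$$

Finally, take $n\ge1/\epsilon$ so large that the sum in Lemma B.3(i) is at most $1+\epsilon$ and the errors in (ii) are at most $\epsilon/2$.

With $u=\sqrt n(\lambda-\theta)$, define

$$e(\lambda)=1-\epsilon-(1-2\epsilon)\chi(u),\qquad g_z(\lambda)=\frac12+\frac{1-2\epsilon}{2\epsilon}\big(\chi(u)-\chi_n(u,z)\big).$$

The function $e$ lies in $[\epsilon,1-\epsilon]$, and its $j$th derivative is $O((\sqrt n/R)^j)$. By Lemma 3.2, an $e$-coin costs $O(1+n/(\epsilon R^2))=O(\epsilon n)$ draws in expectation.

For $|z|\le L$, the function $g_z$ lies in $[1/4,3/4]$, and its $j$th derivative is $O(n^{j/2})$. A $g_z$-coin therefore costs $O(n)$ draws.

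---

**Procedure 2** Block Factory

Each of the three routines uses fresh data, and either outputs some $y\in\mathcal Y^n$ or fails.

**Main.** Draw a main batch. Output each $y$ with $|z(y)|\le L$ with probability $(1-2\epsilon)G(y)Q_\theta(y)\kappa(X,z(y))$. Fail with the remaining probability, which is at least $\epsilon$.

**Tail.** Fill $m$ uniformly random positions using the basic sampler. If they are typical, flip an $e$-coin and fail on tails. Unless this has failed, fill the other positions using the basic sampler and output $y$.

**Correction.** Fail at once with probability $1-2\epsilon$. Otherwise generate all of $y$ using the basic sampler. If $|z|\le L$, output it with probability $G(y)g_z(\lambda)$. If $|z|>L$, output it with probability $\frac{G(y)}{2\epsilon}(1-e(\lambda))$, which is valid by (8).

**Factory.** Run Main. If it fails, repeat the following trial until there is an output: run Tail or Correction, each with probability $1/2$.

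---

**Exactness.** The table lists the probability under $\lambda$ that each routine outputs $y$, divided by $Q_\lambda(y)$.

| Routine | $\lvert z\rvert\le L$ | $\lvert z\rvert>L$ |
|---|---|---|
| Main | $(1-2\epsilon)G\chi_n$ | $0$ |
| Tail | $1-G+Ge$ | $1-G+Ge$ |
| Correction | $2\epsilon Gg_z$ | $G(1-e)$ |

By the definitions of $e$ and $g_z$, each column sums to one.

Let $A_\lambda(y)$ be the output measure of Main, and let $\varphi\ge\epsilon$ be its failure probability. One trial outputs $y$ with probability $(Q_\lambda(y)-A_\lambda(y))/2$, and so succeeds with probability $\varphi/2$. The factory's output law is therefore

$$A_\lambda+\varphi\cdot\frac{Q_\lambda-A_\lambda}{\varphi}=Q_\lambda .$$

**Cost.** The expected number of trials is $\varphi\cdot2/\varphi=2$. By Wald's identity, the expected number of draws beyond the main batch is that of one Tail plus one Correction.

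At $\theta$ we have $e(\theta)\le2\epsilon$. By (7), Tail goes on to fill all positions with probability at most $3\epsilon$, so it costs $O(\epsilon n)$. Correction costs $2\epsilon\cdot O(n)$. Hence

$$\mathbb E_\theta N_s\le c_sn+O(\epsilon n)\le(c^0_s+\eta)n$$

for sufficiently small $\epsilon$.

**Continuity.** Each trial uses a bounded number of coins from Lemma 3.2, and trial $i$ occurs with probability at most $(1-\epsilon/2)^{i-1}$. Minkowski's inequality gives $\sup_\lambda\mathbb E_\lambda N^{5/4}<\infty$ for the total number of draws $N$. Thus $\mathbb E_\lambda N_s$ is the uniform limit, as $k\to\infty$, of the polynomials $\mathbb E_\lambda[N_s;N\le k]$. This completes the proof of Theorem 3.3. $\square$

## C. Proofs of the Guarantees

### C.1. Proof for Theorem 4.1

**(a)** The rounds in step 2 are exact. Condition on steps 1–3. The contexts generated in step 4 are then i.i.d. from $\theta^{\mathcal T}$.

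Given all the pairs $(x_i,a_i)$, the queued rewards are independent with means $\bar r_\theta(x_i,a_i)$. Each is used at most once, and is selected without looking at its value. Reward coins use fresh data. Every delivered reward therefore has the correct law given all the contexts, the past transcript and the current action. This proves exactness.

**(b)** Let $n_T(x,a)$ count the occurrences of $(x,a)$ in the transcript, and put $\nu=\theta^{\mathcal T}\otimes\pi$. Bounded convergence gives $\mathbb E_\theta\|n_T-T\nu\|_1=o(T)$.

The algorithm's action probabilities cancel in the likelihood ratio. The KL divergence between the transcript laws under $\theta$ and $\lambda$ is thus

$$\sum_{x,a}\mathbb E_\theta n_T(x,a)\Big[\log\frac{\theta^{\mathcal T}(x)}{\lambda^{\mathcal T}(x)}+\mathrm{kl}\big(\bar r_\theta(x,a),\bar r_\lambda(x,a)\big)\Big]=T\,\mathrm{KL}(\theta^\pi\|\lambda^\pi)+o(T).$$

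By Lemma B.1, every finite limit point of $(\mathbb E_\theta N_{\mathcal S},\mathbb E_\theta N_{\mathcal T})/T$ is feasible in (1). This proves (b).

Applied to replay with reward coins alone, the same argument shows that (1) is feasible. Its feasible set is closed, so the minimum exists.

**(c)** Steps 1 and 2 cost $O(\sqrt T)$. Given $\hat\jmath$, step 4 has expected cost at most $(T+n_{\hat\jmath})\phi_{\hat\jmath}(\theta)$.

Let $s_T$ be the vector of initial queue lengths. Step 5 uses at most $\|n_T-s_T\|_1$ reward coins. Given $\hat\jmath$, the vector $s_T$ is multinomial, so $\mathbb E\|s_T-T\,\theta^{\mathcal T}\otimes\pi_{\hat\jmath}\|_1=O(\sqrt T)$. By (a), $n_T$ has its online law. The triangle inequality and (2) give

$$\mathbb E_\theta[\mathrm{cost}]\le T\,\mathbb E_\theta\Psi_{\hat\jmath}(\theta,\nu)+o(T).$$

The second term of each $\Psi_j$ is $B$-Lipschitz in $\nu$ and in $\lambda^{\mathcal T}$. Since $\hat\nu\to\nu$ and $\hat\lambda\to\theta$ in $L^1$, condition (2) yields

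$$\mathbb E_\theta\max_{j\le J_T}|\Psi_j(\hat\lambda,\hat\nu)-\Psi_j(\theta,\nu)|\to0.$$

Hence $\limsup_T\mathbb E_\theta\Psi_{\hat\jmath}(\theta,\nu)\le\inf_j\Psi_j(\theta,\nu)$. By Lemma 3.1, Theorem 3.3(b) and the choice of catalog, this infimum is at most $c^*(\theta,\pi)$. Part (b) gives equality. $\square$

### C.2. Proof for Theorem 4.2

Use densities and $L^2$ norms relative to the uniform law on contexts. Let $s$ and $t$ be the source and target context densities. Define $s_a$ and $t_a$ in the same way, with each intent's weight multiplied by $\rho(h,a)$. The functions $s,t,s_a,t_a,s-s_a,t-t_a$ all take values in $[\gamma^4,\gamma^{-3}]$.

Let $\delta$ denote the difference between two models $\theta$ and $\lambda$. For positive $f$ and $g$,

$$\frac{(f-g)^2}{2\max(f,g)}\le f\log\frac fg-f+g\le\frac{(f-g)^2}g.$$

Since $\mu\ge\gamma$, there are at most $1/\gamma$ actions, and

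$$\|\delta s\|^2+\|\delta s_a\|^2+\|\delta t\|^2\le\gamma^{-O(1)}I_{(1,1)}(\theta,\lambda),$$

$$\mathrm{KL}(\theta^\pi\|\lambda^\pi)\le\gamma^{-O(1)}\big(\|\delta t\|^2+\max_a\|\delta t_a\|^2\big).$$

It remains to bound $\delta t_a$. Put $U_v=\sqrt{d_v}\,C_v$, and let $W$ be the columnwise tensor product of $U_2$ and $U_3$. With $\rho_a=\rho(\cdot,a)$, define

$$M=U_1\operatorname{diag}(p)U_2^\top,\quad M_a=U_1\operatorname{diag}(p\rho_a)U_2^\top,\quad P=U_1\operatorname{diag}(q)W^\top,\quad P_a=U_1\operatorname{diag}(q\rho_a)W^\top.$$

Then $\|\delta P\|_F=\|\delta t\|$ and $\|\delta P_a\|_F=\|\delta t_a\|$. Marginalization contracts $L^2$, so $\|\delta M\|_F\le\|\delta s\|$ and $\|\delta M_a\|_F\le\|\delta s_a\|$.

Full column rank gives $P_a=M_aM^+P$, and each factor has operator norm at most $\gamma^{-3}$. For matrices of any ranks, Wedin's bound gives

$$\|A^+-A'^+\|_F\le3\max(\|A^+\|,\|A'^+\|)^2\,\|A-A'\|_F.$$

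Therefore $\|\delta t_a\|\le\gamma^{-O(1)}(\|\delta s\|+\|\delta s_a\|+\|\delta t\|)$. It follows that $c_{\mathcal S}=c_{\mathcal T}=\gamma^{-O(1)}$ is feasible in (1). $\square$

### C.3. Proof for Theorem 4.3

Let $C_1$ and $C_2$ now denote the mappers' confusion matrices, so that $M=C_1\operatorname{diag}(p)C_2^\top$. The singular values of $M$ sum to at most one, so $K\le1/\gamma$.

Draw a source record $(x,a,r)$ and a target context $x'$, with intents $h$ and $h'$. Form the spliced context $\tilde x=(x_1,x_2',x_3')$, and set

$$Y=\frac{r\,\pi(a|\tilde x)}{\mu(a|x)},\qquad W=\mathbb E\big[Y\,e_{f_2(x_2)}e_{f_1(x_1')}^\top\big].$$

Averaging $Y$ over $a$ and $r$ gives $\sum_a\pi(a|\tilde x)\rho(h,a)$. Given $h$ and $h'$, this is independent of $(x_2,x_1')$. Moreover,

$$\mathbb E\big[(M^{-1})_{f_2(x_2),f_1(x_1')}\,\big|\,h,h'\big]=(C_2^\top M^{-1}C_1)_{hh'}=\frac{\mathbf 1\{h=h'\}}{p_h}.$$

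When $h=h'$, the context $\tilde x$ has law $\Pr[\cdot|h]$. Summing with weights $p_hq_{h'}$ gives $V=\langle M^{-1},W\rangle$.

The pair $(M,\gamma W)/\sqrt2$ is the mean of an observable vector in the unit ball. Choose a smooth $\zeta$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Choose a smooth $\tau:\mathbb R\to[\gamma/2,1-\gamma/2]$ that is the identity on $[\gamma,1-\gamma]$ and whose first three derivatives are $\gamma^{-O(1)}$. Define

$$g(M,W)=\tau\Big(\zeta\big(\gamma^2\|M^{-1}\|_F^2/K\big)\,\langle M^{-1},W\rangle\Big),$$

with the argument of $\tau$ set to zero at singular $M$.

This function is smooth and equals $V$ under the model. Wherever the cutoff is nonzero, $\|M^{-1}\|_F\le\sqrt{2K}/\gamma$. The first three derivatives of $g$ are therefore $\gamma^{-O(1)}$, and Lemma 3.2 applies. $\square$

### C.4. Proof for Theorem 4.4

**With auxiliary randomness.** Every point of $[a,b]$, including the endpoints, is regular. Theorem 3.3 gives the lower bound and a nearly optimal block factory at each $p$. To obtain one sequence for all $p$, use the catalog and pilot selection of Section 3.3 with $\Psi=\phi$. Its cost analysis is that of Appendix C.1 without the queues.

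**Without auxiliary randomness.** The bound $\kappa_f(p)$ still applies. The output is now a function of the stopped input sequence, whose entropy is $H(p)\,\mathbb E_pN$ by Wald's identity. This gives the entropy bound.

For the upper bound, fix $p$ and a rational $c$ larger than both bounds. We run Procedure 2 so that it produces only the number $k$ of heads in $y$, and then arrange those heads uniformly. This is valid because all entries of the table in Appendix B.4 depend on $y$ only through $k$. In particular, Tail may use its first $m$ symbols as the subset. Main uses its batch only through the batch's head count $k'$.

*Demand for fair bits.* A known law on $M$ points can be sampled with at most $\log_2M+2$ expected fair bits, with geometric tails (Knuth & Yao, 1976). Main therefore needs $O(\log n)$ bits. The other routines use $O(\epsilon n)$ coins in expectation at $p$, and each coin needs $O(1)$ expected bits. The total demand is $\log_2\binom nk$ plus a nonnegative excess of mean $O(\epsilon n+\log n)$. Also $n^{-1}\log_2\binom nk\to H(f(p))$ in $L^1$.

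*Supply of fair bits.* We use the extractor of Elias (1972). Given $k'$, the main batch is uniform on $\binom{cn}{k'}$ strings. Partition these strings into sets whose sizes are distinct powers of two. The batch's index within its set gives $l$ bits that are fair and independent given $(k',l)$. The loss $\log_2\binom{cn}{k'}-l$ is nonnegative and has bounded mean. Hence $l/n\to cH(p)>H(f(p))$ in $L^1$.

When these bits run out, continue with von Neumann's rule: read fresh pairs of flips until the two flips in a pair differ, and return the first. The resulting infinite bit string is fair, and is independent of $k'$ and of all other flips used by the factory. Exactness is therefore preserved on $[a,b]$. By the demand and supply estimates, this costs $O(\epsilon n)+o(n)$ additional expected flips at $p$.

All the added samplers have geometric tails, uniformly on $[a,b]$. The moment argument of Appendix B.4 thus shows that the expected cost is still continuous there. Pilot selection, with the estimate clipped to $[a,b]$, needs no randomness and completes the proof. $\square$
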